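\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\Large\textbf{A Moment Inequality and the Asymptotic Expansions\\
for High-Dimensional Bingham Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be Bingham-distributed on the unit sphere in $\R^d$, with matrix
parameter $\Sigma$ and normalizing constant $\Psi_d(\Sigma)$. Assuming that the
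Frobenius norm of $\Sigma$ is at most $\gamma_0d^{r/2}$, where $0\le r<1$,
Bagyan and Richards expanded $\Psi_d(\Sigma)$, its gradient, and the covariance
matrix of $X$ as $d\to\infty$. We give a short proof of these expansions.
Convexity bounds the moments of a quadratic form on the sphere by those of a
single coordinate. This controls the series for $\Psi_d(\Sigma)$ and, after one
application of H\"older's inequality, the series for its gradient. The
resulting remainder bounds are smaller than the original ones at every order of
truncation, and the error term for the covariance matrix has explicit constants.
\end{abstract}

\section{Introduction}
\label{sec_intro}

Fix an integer $d\ge2$, and let $U=(U_1,\ldots,U_d)'$ be uniformly distributed
on the unit sphere $\mathcal{S}^{d-1}\subset\R^d$. Given a real symmetric
$d\times d$ matrix $\Sigma=(\sigma_{i,j})$, the \textit{Bingham distribution}
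with parameter $\Sigma$ is the law of a random vector $X$ whose density relative
to the law of $U$ is
\begin{equation}
\label{eq_density}
\frac{\exp(x'\Sigma x)}{\Psi_d(\Sigma)},\qquad\text{where}\qquad
\Psi_d(\Sigma)=\E\exp(U'\Sigma U).
\end{equation}
The family originates with Bingham \cite{Bingham}. We refer to Mardia and Jupp
\cite{MardiaJ} for its place in directional statistics, to Dryden \cite{Dryden}
and Kume and Walker \cite{KumeW} for its behavior in high dimensions, and to Wu,
Zhang, and Zhang \cite{Wu} for expansions in which $d$ is fixed and the gaps
between the eigenvalues of $\Sigma$ diverge.

Write $\|\Sigma\|=[\tr(\Sigma^2)]^{1/2}$ for the Frobenius norm. Under the
growth condition
\begin{equation}
\label{eq_growth}
\|\Sigma\|\le\gamma_0d^{r/2},\qquad \gamma_0>0,\quad 0\le r<1,
\end{equation}
Bagyan and Richards \cite{BR1} bounded the remainders of the zonal polynomial
series for $\Psi_d(\Sigma)$ and its gradient, and deduced their main theorem
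\cite[Theorem 3.3]{BR1}, an expansion of $\Cov(X)$. They write each zonal
polynomial as a sum over partitions, apply Reznick's inequalities for power sums
\cite{Reznick}, evaluate the resulting sum by a generating function, and
estimate a ratio of rising factorials. The gradient requires a second, longer
calculation, in which the sum over partitions is differentiated. In a sequel
\cite{BR2} on normalizing constants for Stiefel manifolds, they use an integral
formula and H\"older's inequality to reduce general zonal polynomials to moments
of quadratic forms on the sphere, but the final bounds still rely on \cite{BR1}.
We know of no published proof of the covariance expansion other than the
original one.

In this article both calculations are replaced by one observation. If
$H=\diag(\lambda_1,\ldots,\lambda_d)$ and $\|H\|=1$, then for every unit vector
$x$ and every integer $n\ge0$,
\begin{equation}
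\label{eq_key}
(x'Hx)^{2n}\le|Hx|^{2n}=\Big(\sum_{i=1}^d\lambda_i^2x_i^2\Big)^n
\le\sum_{i=1}^d\lambda_i^2x_i^{2n}.
\end{equation}
The first step is the Cauchy--Schwarz inequality. The last is Jensen's
inequality, since the weights $\lambda_i^2$ sum to one. Thus we need only the
moments of one coordinate of $U$.

The individual tools are classical. The comparison of a weighted average of
exchangeable variables with one of them is the simplest case of an inequality of
Marshall and Proschan \cite{MarshallP}, and the calculation of spherical moments
from Gaussian ones is described by Folland \cite{Folland}. The form of the
expansions, and the last step of multiplying two of them together, are due to
Bagyan and Richards. Our contribution is the derivation of the remainder bounds.
No result of \cite{BR1} or \cite{BR2} is used in the proofs.

In Section \ref{sec_constant} we state the moment inequality and apply it to
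$\Psi_d(\Sigma)$. Section \ref{sec_cov} treats the gradient and the covariance
matrix, and Section \ref{sec_implications} recovers the numerical bounds of
\cite{BR1}. The proofs are collected in Appendix \ref{sec_proofs}.

\section{Expansion of the normalizing constant}
\label{sec_constant}

All our bounds are expressed through
\[
\tau=d^{-1/2}\|\Sigma\|,
\]
so that \eqref{eq_growth} reads $\tau\le\gamma_0d^{-(1-r)/2}$.

Let $(c)_k=c(c+1)\cdots(c+k-1)$. The zonal polynomials $C_{(k)}$ are defined by
the identity, valid for small $|t|$,
\begin{equation}
\label{eq_zonal}
\sum_{k=0}^\infty(1/2)_k\,C_{(k)}(\Sigma)\frac{t^k}{k!}
=\exp\Big(\sum_{j=1}^\infty\frac{\tr(\Sigma^j)}{2j}\,t^j\Big)
=\det(I_d-t\Sigma)^{-1/2}.
\end{equation}
Reading off the coefficient of $t^k$ in the middle expression gives the form of
the definition used in \cite[Eq.~(2.1)]{BR1}. We use these polynomials only
through the classical formula
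\begin{equation}
\label{eq_ak}
a_k(\Sigma):=\frac{(1/2)_k}{(d/2)_k}\frac{C_{(k)}(\Sigma)}{k!}
=\frac{\E[(U'\Sigma U)^k]}{k!},
\end{equation}
whose proof is recalled in the appendix. The exponential series in
\eqref{eq_density} converges uniformly on the sphere, so
\[
\Psi_d(\Sigma)=\sum_{k=0}^{m-1}a_k(\Sigma)+R_m(\Sigma),\qquad
R_m(\Sigma)=\sum_{k=m}^\infty a_k(\Sigma).
\]

Integration of \eqref{eq_key} leads to the following inequality.

\begin{lemma}
\label{lem_moment}
For every real symmetric $d\times d$ matrix $H$ and every integer $k\ge1$,
\[
\E|U'HU|^k\le\sqrt{k!}\,\big(d^{-1/2}\|H\|\big)^k.
\]
\end{lemma}

The choice $H=\Sigma$ bounds the remainder.

\begin{proposition}
\label{prop_constant}
If $\tau<1$ and $m\ge1$, then
\begin{equation}
\label{eq_Rm}
|R_m(\Sigma)|\le\sum_{k=m}^\infty|a_k(\Sigma)|
\le\frac{\tau^m}{(1-\tau)\sqrt{m!}}.
\end{equation}
Under \eqref{eq_growth}, this is $O(d^{-m(1-r)/2})$ as $d\to\infty$.
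\end{proposition}

To approximate the reciprocal of $\Psi_d(\Sigma)$, put
$P_l(\Sigma)=1-\sum_{j=1}^{l-1}a_j(\Sigma)$.

\begin{corollary}
\label{cor_inverse}
If $\tau\le1/3$ and $l\ge2$, then $\Psi_d(\Sigma)\ge1/2$ and
\[
\big|[\Psi_d(\Sigma)]^{-1}-P_l(\Sigma)\big|\le6\tau^2.
\]
Under \eqref{eq_growth}, this is $O(d^{-(1-r)})$ as $d\to\infty$.
\end{corollary}

\section{Expansion of the covariance matrix}
\label{sec_cov}

Let $\nabla=\big(\tfrac12(1+\delta_{i,j})\,\partial/\partial\sigma_{i,j}\big)$
be the gradient on symmetric matrices, where $\delta_{i,j}$ is the Kronecker
symbol. Then $\nabla(x'\Sigma x)=xx'$. As the sphere is compact, we may
differentiate \eqref{eq_ak} under the expectation to get
\begin{equation}
\label{eq_grad_ak}
\nabla a_k(\Sigma)=\frac{\E[(U'\Sigma U)^{k-1}UU']}{(k-1)!},\qquad k\ge1.
\end{equation}
In the same way $\nabla\Psi_d(\Sigma)=\E[\exp(U'\Sigma U)\,UU']$. Expanding the
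exponential gives $\nabla\Psi_d(\Sigma)=G_m(\Sigma)+\nabla R_m(\Sigma)$, where
\[
G_m(\Sigma)=\sum_{k=1}^{m-1}\nabla a_k(\Sigma),\qquad
\nabla R_m(\Sigma)=\sum_{k=m}^\infty\nabla a_k(\Sigma).
\]
The density \eqref{eq_density} is even, so $\E X=0$ and
\begin{equation}
\label{eq_cov}
\Cov(X)=\E(XX')=\frac{G_m(\Sigma)+\nabla R_m(\Sigma)}{\Psi_d(\Sigma)}.
\end{equation}

Lemma \ref{lem_moment} holds for all symmetric matrices, including the matrix
\eqref{eq_grad_ak} itself. This yields the bound for the gradient.

\begin{proposition}
\label{prop_gradient}
If $\tau<1$ and $m\ge2$, then
\begin{equation}
\label{eq_grad_Rm}
\|\nabla R_m(\Sigma)\|\le\sum_{k=m}^\infty\|\nabla a_k(\Sigma)\|
\le\frac{m\,\tau^{m-1}}{(1-\tau)\sqrt{m!}}\,d^{-1/2}.
\end{equation}
Under \eqref{eq_growth}, this is $O(d^{-[1+(m-1)(1-r)]/2})$ as $d\to\infty$.
\end{proposition}

We can now state the main theorem. Its second assertion is
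\cite[Theorem 3.3]{BR1}, and to state it we take from that article the constants
$\gamma_1=\tfrac12(1+\sqrt3)$ and $\gamma_2=\gamma_0\gamma_1$.

\begin{theorem}
\label{th_cov}
Let $X$ have the density \eqref{eq_density}, and let $l,m\ge2$. If
$\tau\le1/3$, then
\begin{equation}
\label{eq_explicit}
\|\Cov(X)-P_l(\Sigma)G_m(\Sigma)\|\le(5\tau^{m-1}+12\tau^2)\,d^{-1/2}.
\end{equation}
In particular, if \eqref{eq_growth} holds and $d>(6\gamma_2^2)^{1/(1-r)}$, then
\begin{equation}
\label{eq_main}
\Cov(X)=\bigg(1-\sum_{j=1}^{l-1}\frac{(1/2)_j}{(d/2)_j}
\frac{C_{(j)}(\Sigma)}{j!}\bigg)
\bigg(\sum_{k=1}^{m-1}\frac{(1/2)_k}{(d/2)_k}
\frac{\nabla C_{(k)}(\Sigma)}{k!}\bigg)+O(d^{-\alpha}),
\end{equation}
where $\alpha=(2-r)/2$ for $m=2$ and $\alpha=(3-2r)/2$ for $m\ge3$. The error is
measured in the Frobenius norm, and the implied constant depends only on
$\gamma_0$.
\end{theorem}

The exponent $\alpha$ cannot be increased for any $l$ and $m$. To see this, take
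$\Sigma=\tau I_d$ with $\tau=\gamma_0d^{-(1-r)/2}$. Then $U'\Sigma U=\tau$ and
$\Cov(X)=I_d/d$, so by \eqref{eq_ak} and \eqref{eq_grad_ak} the left side of
\eqref{eq_explicit} equals
\[
d^{-1/2}\,\bigg|1-\Big(1-\sum_{j=1}^{l-1}\frac{\tau^j}{j!}\Big)
\sum_{k=0}^{m-2}\frac{\tau^k}{k!}\bigg|.
\]
The term of lowest degree in this polynomial is $\tau$ when $m=2$, and is
$c\tau^2$ with $c\in\{\tfrac12,1,\tfrac32\}$ when $m\ge3$.

\section{Implications for the numerical bounds}
\label{sec_implications}

In practice the number of terms is chosen from the numerical size of the
remainder bounds, so their constants matter. The next result shows that the
shorter argument loses nothing in this respect. Its two inequalities are those
of \cite[Propositions 2.1 and 3.2]{BR1}, with
$\gamma_3=2^{3/2}e^{1/2}/\gamma_1$. It is not needed for Theorem \ref{th_cov}.

\begin{corollary}
\label{cor_compare}
Assume \eqref{eq_growth}, and let $d\ge(2\gamma_2^2)^{1/(1-r)}$. Then
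\begin{align}
|R_m(\Sigma)|&\le\frac{\gamma_3\gamma_2^m}{\sqrt{(m+1)!}}\,d^{-m(1-r)/2},
&&m\ge1,\label{eq_old1}\\
\|\nabla R_m(\Sigma)\|&\le\frac{\sqrt{2e}\,\gamma_2^{m-1}}{\sqrt{(m-1)!}}\,
d^{-[1+(m-1)(1-r)]/2},&&m\ge2.\label{eq_old2}
\end{align}
Moreover, the bounds \eqref{eq_Rm} and \eqref{eq_grad_Rm} are strictly smaller
than \eqref{eq_old1} and \eqref{eq_old2}, respectively.
\end{corollary}

Table \ref{table_compare} compares the bounds over the range of dimensions found
in the survey of applications in \cite[Section 4]{BR1}. The new bounds also
apply in lower dimensions than \eqref{eq_old1} and \eqref{eq_old2}, because
$\tau<1$ as soon as $d>\gamma_0^{2/(1-r)}$. When $\gamma_0=1$, this covers every
$d\ge2$ and every $r\in[0,1)$.

\begin{table}[ht]
\centering
\caption{Remainder bounds for $m=3$ and $(\gamma_0,r)=(1,0.5)$, rounded to five
places.}
\label{table_compare}
\medskip
\begin{tabular}{rcccc}
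\toprule
&\multicolumn{2}{c}{$|R_3(\Sigma)|$}&\multicolumn{2}{c}{$\|\nabla R_3(\Sigma)\|$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
$d$&\eqref{eq_old1}&\eqref{eq_Rm}&\eqref{eq_old2}&\eqref{eq_grad_Rm}\\
\midrule
20   &0.18782&0.08189&0.15383&0.11617\\
100  &0.05617&0.01888&0.03077&0.01791\\
1000 &0.00999&0.00279&0.00308&0.00149\\
10000&0.00178&0.00045&0.00031&0.00014\\
62501&0.00045&0.00011&0.00005&0.00002\\
\bottomrule
\end{tabular}
\end{table}

\appendix

\section{Appendix: Proofs}
\label{sec_proofs}

We omit the argument $\Sigma$ from $\Psi_d$, $a_k$, $R_m$, $P_l$, and $G_m$. We
write $(2n-1)!!=1\cdot3\cdots(2n-1)$ and $(2n)!!=2\cdot4\cdots(2n)$, with empty
products equal to $1$.

\subsection{The proofs of the results in Section \ref{sec_constant}}

A standard normal vector $Z\in\R^d$ can be written as $Z=|Z|\,U$, with $|Z|$
independent of $U$. Since $|Z|^2$ is chi-squared,
$\E|Z|^{2n}=2^n(d/2)_n\ge d^n$. Hence
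\begin{equation}
\label{eq_coordinate}
\E U_i^{2n}=\frac{\E Z_i^{2n}}{\E|Z|^{2n}}\le\frac{(2n-1)!!}{d^n},\qquad n\ge0.
\end{equation}
Also $\det(I_d-t\Sigma)^{-1/2}=\E\exp(tZ'\Sigma Z/2)$ for small $|t|$. Comparing
coefficients with \eqref{eq_zonal} gives
\[
(1/2)_k\,C_{(k)}(\Sigma)=2^{-k}\,\E[(Z'\Sigma Z)^k]=(d/2)_k\,\E[(U'\Sigma U)^k],
\]
which is \eqref{eq_ak}.

\begin{proof}[Proof of Lemma \ref{lem_moment}]
By homogeneity and the rotation invariance of $U$, we may assume that $H$ is
diagonal and $\|H\|=1$. Put $Y=d^{1/2}\,U'HU$. Taking expectations in
\eqref{eq_key} and using \eqref{eq_coordinate}, we obtain
\[
\E Y^{2n}\le(2n-1)!!\le(2n)!!,\qquad n\ge0.
\]
If $k=2n$, then $(\E|Y|^k)^2\le(2n-1)!!\,(2n)!!=k!$. If $k=2n+1$, the
Cauchy--Schwarz inequality gives
$(\E|Y|^k)^2\le\E Y^{2n}\,\E Y^{2n+2}\le(2n)!!\,(2n+1)!!=k!$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_constant}]
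By \eqref{eq_ak} and Lemma \ref{lem_moment}, we have
$|a_k|\le\tau^k/\sqrt{k!}\le\tau^k/\sqrt{m!}$ for $k\ge m$. Summing the
geometric series gives \eqref{eq_Rm}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_inverse}]
By \eqref{eq_Rm}, $|R_1|\le\frac32\tau\le\frac12$ and $|R_l|\le\frac32\tau^2$.
Thus $\Psi_d=1+R_1\ge\frac12$. Since $P_l=1-R_1+R_l$,
\[
|\Psi_d^{-1}-P_l|=\Big|\frac{R_1^2}{\Psi_d}-R_l\Big|
\le\tfrac92\tau^2+\tfrac32\tau^2=6\tau^2.\qedhere
\]
\end{proof}

\subsection{The proofs of Proposition \ref{prop_gradient} and Theorem \ref{th_cov}}

\begin{proof}[Proof of Proposition \ref{prop_gradient}]
Let $k\ge2$ and $Q=U'\Sigma U$. The matrix $M=\E[Q^{k-1}UU']$ is symmetric and
nonrandom. By H\"older's inequality, and Lemma \ref{lem_moment} with $H=\Sigma$
and with $H=M$,
\begin{align*}
\|M\|^2=\E[Q^{k-1}\,U'MU]
&\le\big(\E|Q|^k\big)^{(k-1)/k}\big(\E|U'MU|^k\big)^{1/k}\\
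&\le\sqrt{k!}\,\tau^{k-1}d^{-1/2}\|M\|.
\end{align*}
By \eqref{eq_grad_ak}, therefore,
\[
\|\nabla a_k\|=\frac{\|M\|}{(k-1)!}\le\frac{k}{\sqrt{k!}}\,\tau^{k-1}d^{-1/2}.
\]
The sequence $k/\sqrt{k!}$ decreases for $k\ge2$, as its successive ratios are
$\sqrt{k+1}/k<1$. Bounding it by $m/\sqrt{m!}$ and summing over $k\ge m$ gives
\eqref{eq_grad_Rm}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_cov}]
Since $\tau\le\frac13$ and $m/\sqrt{m!}\le\sqrt2$, the right side of
\eqref{eq_grad_Rm} is at most $\frac52\tau^{m-1}d^{-1/2}$. The case $m=2$ of
this estimate, together with $\nabla a_1=\E(UU')=I_d/d$, shows that every
partial sum $G_m$ satisfies
\[
\|G_m\|\le\sum_{k=1}^\infty\|\nabla a_k\|
\le(1+\tfrac52\tau)\,d^{-1/2}\le2d^{-1/2}.
\]
By \eqref{eq_cov},
\[
\Cov(X)-P_lG_m=\Psi_d^{-1}\,\nabla R_m+(\Psi_d^{-1}-P_l)\,G_m.
\]
By Corollary \ref{cor_inverse}, the two terms on the right have norms at most
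$5\tau^{m-1}d^{-1/2}$ and $12\tau^2d^{-1/2}$. This proves \eqref{eq_explicit}.

If \eqref{eq_growth} holds and $d>(6\gamma_2^2)^{1/(1-r)}$, then
$\tau\le\gamma_0d^{-(1-r)/2}<1/(\sqrt6\,\gamma_1)<\frac13$, so
\eqref{eq_explicit} applies. With $s=\min\{m-1,2\}$, its right side is at most
\[
17\tau^sd^{-1/2}\le17\gamma_0^s\,d^{-[1+s(1-r)]/2}=17\gamma_0^s\,d^{-\alpha}.
\]
In view of \eqref{eq_ak}, this is \eqref{eq_main}.
\end{proof}

\subsection{The proof of Corollary \ref{cor_compare}}

\begin{proof}
The hypotheses give $\tau\le\gamma_0d^{-(1-r)/2}\le1/(\sqrt2\,\gamma_1)<0.52$,
so $(1-\tau)^{-1}<2.1$. The ratio of the bound \eqref{eq_Rm} to the bound
\eqref{eq_old1}, and that of \eqref{eq_grad_Rm} to \eqref{eq_old2}, are
therefore at most
\[
\frac{2.1\sqrt{m+1}}{\gamma_3\gamma_1^m}\quad(m\ge1)
\qquad\text{and}\qquad
\frac{2.1\sqrt m}{\sqrt{2e}\,\gamma_1^{m-1}}\quad(m\ge2).
\]
Both sequences decrease, because $\gamma_1^2>3/2$. Their first terms are
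$1.05/\sqrt e<0.64$ and $2.1/(\gamma_1\sqrt e)<0.94$.
\end{proof}

\end{document}
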